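\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\def\a{\alpha}
\def\b{\beta}
\def\d{\delta}
\def\e{\varepsilon}
\def\cA{\mathcal{A}}
\def\dbR{\mathbb{R}}
\def\dbE{\mathbb{E}}
\def\Var{\mathrm{Var}}

\begin{document}

\title{\bf Does a wise agent always exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a control of a time inconsistent problem wise if there is no date from which all the remaining selves strictly prefer one and the same other control. We construct a smooth, convex, deterministic problem with no wise control. In contrast, every Lipschitz and strongly convex problem, with a compact convex control set and no forward state, has one: the equilibrium of a sophisticated agent who revises her plan rarely enough. We determine exactly which sequences of revision dates work for all such problems. They are those with no subsequence $(r_k)$ satisfying the Brjuno condition $\sum_k 2^{-k}\log\frac{1}{r_{k+1}-r_k}<\infty$. We also obtain an explicit wise strategy for the mean variance problem in the Black--Scholes market.
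\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, Pareto optimality, sophisticated agents, revision dates, Brjuno condition.

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 49L20, 91A65, 91G10

\section{Introduction}
\label{sect-Introduction}

Since Strotz \cite{Strotz}, a time inconsistent agent has been viewed as a family of selves, and a sophisticated agent plays an equilibrium of the game among them. It has long been known that such an equilibrium may be inefficient, see Phelps-Pollak \cite{PP}. Zhang \cite{Zhang} showed that, in continuous time, the unique equilibrium can be strictly worse than another control for every self before the horizon $T$. He suggested that a good strategy ought to be both time consistent and Pareto optimal, and left the search for such strategies open.

In this note we ask whether these two requirements are compatible at all. As in \cite{Zhang}, the cost $J(t,\a)$ of self $t$ depends only on the restriction of the control $\a$ to $[t,T]$, so there is no forward state. We say that $\hat\a$ {\it dominates} $\a$ on $[\sigma,T)$ if
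\begin{equation}
\label{Pareto}
J(t,\hat\a)<J(t,\a)\quad\mbox{for all } t\in[\sigma,T),
\end{equation}
and we call $\a$ {\it wise} if it is not dominated on $[\sigma,T)$ for any $\sigma<T$. This is a minimal demand. Suppose a rule recommends a nonempty set of controls at each starting date. If it is time consistent, then a control recommended at time $0$ is still recommended at time $\sigma$. If its recommendations are Pareto optimal for the problems they address, then this control is not dominated on $[\sigma,T)$. So the control is wise, whatever notion of equilibrium lies behind the rule.

Our first result is that a wise control need not exist. The example in Theorem \ref{thm-none} is deterministic, has $C^\infty$ coefficients and a compact control set, and each $J(t,\cdot)$ is convex. The example of \cite{Zhang} disqualifies the equilibrium; this one disqualifies every control, and thus every rule as above.

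Our second result is that a wise control does exist when $J(t,\cdot)$ is Lipschitz and strongly convex, and that a sophisticated agent can find it. She should revise her plan only at dates $t_n\uparrow T$, and be committed in between. With finitely many dates, the last revising self attains her optimum and blocks \eqref{Pareto}, cf.\ \cite[Remark 2.4]{Zhang}, but this protection expires once her date has passed. With infinitely many dates there is no last self, and the outcome depends on how fast they accumulate. Theorem \ref{thm-main} shows that the equilibrium is wise for all problems in this class if and only if no subsequence $(r_k)$ of $(t_n)$ satisfies
\begin{equation}
\label{Brjuno}
\sum_{k=0}^\infty 2^{-k}\log\frac{1}{r_{k+1}-r_k}<\infty .
\end{equation}
For instance, dates with $T-t_n=\exp(-2^n/n^p)$ for large $n$ have this property exactly when $p\le 1$. The mechanism is that a self who departs from her optimum by $\d$ may lose only $O(\d^2)$, while her predecessors may gain at first order. Each self can then be compensated by the next one, and \eqref{Brjuno} decides whether such a chain can continue forever.

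The closest earlier idea we know is the recursive Pareto criterion of Brendon-Ellison \cite{BE}, who study it for Kydland--Prescott policy problems; wisdom is its analogue for the order \eqref{Pareto}. Revisions of a plan by several selves are also the subject of Asheim \cite{Asheim}. Two known impossibility results are of a different kind. Jackson-Yariv \cite{JY} concerns the time consistent aggregation of preferences, and Frug-Gavan \cite{FG} concerns a stability based refinement of equilibrium. The dynamic utilities of Karnam-Ma-Zhang \cite{KMZ} escape our obstruction by changing $J$, which we keep fixed.

As for the methods, games among selves on a finite partition go back to Pollak \cite{Pollak}, and Yong \cite{Yong} uses them, with vanishing mesh, to construct equilibria. Endless chains of compensation are familiar from Samuelson \cite{Samuelson} and Cass \cite{Cass}, where the recursion is linear to first order. Here it is quadratic, which leads to a series of the form introduced by Brjuno \cite{Brjuno} for small divisors. The logic of our example is borrowed from the paradox of Yablo \cite{Yablo}.

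Section \ref{sect-example} presents the example, and also shows that the dominating control of \cite{Zhang} is wise in its own problem. Section \ref{sect-dates} proves the criterion \eqref{Brjuno}. Sections \ref{sect-quadratic} and \ref{sect-MV} give sharp thresholds for a quadratic problem and for the mean variance problem, when each revision at least halves the remaining time.

\section{An example with no wise control}
\label{sect-example}

Throughout the paper $T=1$. Except in Section \ref{sect-MV}, the set $\cA$ of controls consists of the measurable functions from $[0,T]$ to a nonempty compact convex set $A\subset\dbR^d$, identified when they agree a.e.

Let $A=[0,1]$, $t_n:=1-2^{-n}$ and $I_n:=[t_n,t_{n+1})$, $n\ge0$. Divide each $I_n$ into infinitely many intervals $I_{n,m}$ of positive length, indexed by $m\ge n+2$. Every open set is the positivity set of a smooth function, so we may fix $\kappa\in C^\infty(\dbR^2;[0,1])$ with
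\[
\{\kappa>0\}=\bigcup_{n\ge0}\ \bigcup_{m\ge n+2} I_{n,m}^\circ\times I_m^\circ ,
\]
where $I^\circ$ denotes the interior of $I$. The cost is given by the backward system
\begin{equation}
\label{system}
Y^\a_t:=\int_t^T\kappa(t,s)\a_s\,ds,\qquad J(t,\a):=\int_t^T f(\a_s,Y^\a_s)\,ds,\qquad f(a,y):=\frac{y^2}{2-a}-3y .
\end{equation}
Note that $0\le Y^\a\le1$. On $[0,1]^2$ the function $f$ is smooth and jointly convex, and
\begin{equation}
\label{f}
f(a,0)=0,\qquad \frac{y^2}{4}\le\partial_af\le1,\qquad -3\le\partial_yf\le-1 .
\end{equation}
Since $Y^\a$ is linear in $\a$, each $J(t,\cdot)$ is convex, and it is Lipschitz in the $L^1$ norm. In particular, by weak compactness in $L^2$, every self has an optimal control.

One may think of $\a_s$ as a gift to earlier selves. For $s\in I_{n,m}^\circ$ we have
\begin{equation}
\label{pointer}
Y^\a_s=\int_{I_m}\kappa(s,r)\a_r\,dr,\qquad\mbox{and thus}\qquad Y^\a_s>0\iff\int_{I_m}\a_r\,dr>0 .
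\end{equation}
So a gift made during $I_{n,m}$ is free exactly when nothing is given during $I_m$.

\begin{thm}
\label{thm-none}
In the problem \eqref{system}, every $\a\in\cA$ is dominated on $[\sigma,T)$ for some $\sigma<T$.
\end{thm}

\begin{proof}
(i) Assume first that $\a=0$ a.e.\ on $I_n$ for infinitely many $n$. Choose such indices $n_1,n_2,\dots$ with $n_{j+1}\ge n_j+2$. Let $\hat\a:=1$ on $E:=\bigcup_jI_{n_j,n_{j+1}}$ and $\hat\a:=\a$ elsewhere. Then $Y^{\hat\a}\ge Y^\a$, and by \eqref{f},
\[
f(\hat\a_s,Y^{\hat\a}_s)\le f(\a_s,Y^\a_s),\qquad s\notin E.
\]
For $s\in I^\circ_{n_j,n_{j+1}}$, \eqref{pointer} gives $Y^\a_s=0$. It also gives $Y^{\hat\a}_s>0$, because $\hat\a=1$ on $I_{n_{j+1},n_{j+2}}\subset I_{n_{j+1}}$. Hence
\[
f(\hat\a_s,Y^{\hat\a}_s)<0=f(\a_s,Y^\a_s)\qquad\mbox{for a.e. } s\in E .
\]
Since $E\cap[t,T]$ has positive measure for all $t<T$, the control $\hat\a$ dominates $\a$ on $[0,T)$.

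(ii) Otherwise there is $N$ such that $\int_{I_n}\a_s\,ds>0$ for all $n\ge N$. By \eqref{pointer}, $Y^\a>0$ a.e.\ on $[t_N,T]$, and so
\[
w_n:=\int_{I_n}\a_s|Y^\a_s|^2ds\in(0,1],\qquad n\ge N .
\]
Define a decreasing positive sequence by $\e_N:=1$ and $\e_{n+1}:=\e_nw_n/24$. Let $\hat\a:=(1-\e_n)\a$ on $I_n$ for $n\ge N$, and $\hat\a:=\a$ on $[0,t_N)$. For $s\in I_j$ with $j\ge N$ we have $0\le Y^\a_s-Y^{\hat\a}_s\le\e_{j+2}$. Changing first the control and then the state, we obtain from \eqref{f} that
\[
f(\hat\a_s,Y^{\hat\a}_s)-f(\a_s,Y^\a_s)\le-\frac{\e_j}{4}\a_s|Y^\a_s|^2+3\e_{j+2}.
\]
Now let $t\in I_n$ with $n\ge N$. Integrate over $[t,T]$ and keep the negative term only on $I_{n+1}$:
\[
J(t,\hat\a)-J(t,\a)\le-\frac14\e_{n+1}w_{n+1}+3\e_{n+2}=-\frac18\e_{n+1}w_{n+1}<0 .
\]
Thus $\hat\a$ dominates $\a$ on $[t_N,T)$.
\end{proof}

This does not happen in the example of \cite[Section 2]{Zhang}. There $A=[-1,1]$ and, with $d_n:=2^{-n-3}$ and $s_n:=t_{n+1}-d_n$,
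\begin{equation}
\label{ZhangEx}
X^\a_t:=\int_t^T\!\a_s\,ds,\quad J(t,\a):=\int_t^T\! c(s)\a_sX^\a_s\,ds,\quad c:=\sum_{n\ge0}\big[{\bf 1}_{[t_n,s_n)}+6\cdot{\bf 1}_{[s_n,t_{n+1})}\big].
\end{equation}
The unique equilibrium is dominated by $\bar\a:=\sum_n[{\bf 1}_{[t_n,s_n)}-{\bf 1}_{[s_n,t_{n+1})}]$, for which no optimality is claimed in \cite{Zhang}.

\begin{prop}
\label{prop-Zhang}
The control $\bar\a$ is wise for the problem \eqref{ZhangEx}.
\end{prop}

\begin{proof}
Given $\a\in\cA$, denote
\[
u_n:=|X^\a_{t_n}|^2-|X^{\bar\a}_{t_n}|^2,\qquad v_n:=|X^\a_{s_n}|^2-|X^{\bar\a}_{s_n}|^2,\qquad Z_n:=\sum_{m\ge n}(u_{m+1}-v_m)=O(4^{-n}).
\]
We have $X^{\bar\a}_{s_n}=d_n$, $X^{\bar\a}_{t_{n+1}}=2d_n$ and $|X^\a_{t_{n+1}}|^2\le2|X^\a_{s_n}|^2+2d_n^2$. Therefore $u_{n+1}\le2v_n$. Since $2\a X^\a=-\frac{d}{dt}|X^\a|^2$,
\[
2[J(t_n,\a)-J(t_n,\bar\a)]=u_n-5Z_n,\qquad 2[J(s_n,\a)-J(s_n,\bar\a)]=v_n-5Z_n .
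\]
If $\a$ dominates $\bar\a$ on $[t_N,T)$, then for $n\ge N$,
\[
Z_n-Z_{n+1}=u_{n+1}-v_n\le\min\big(v_n,\tfrac12u_{n+1}\big)<\min\big(5Z_n,\tfrac52Z_{n+1}\big).
\]
That is, $Z_{n+1}>\max(-4Z_n,\frac27Z_n)\ge0$. As $\frac27>\frac14$, this contradicts $Z_n=O(4^{-n})$.
\end{proof}

\section{The revision dates}
\label{sect-dates}

We now consider a general cost $J(t,\a)$, depending only on $\a|_{[t,T]}$, under the following conditions.

\begin{assum}
\label{assum}
There are constants $L,\lambda>0$ such that, for every $t\in[0,T)$:

(i) $|J(t,\a)-J(t,\b)|\le L\int_t^T|\a_s-\b_s|ds$ for all $\a,\b\in\cA$;

(ii) the map $\a\mapsto J(t,\a)-\lambda\int_t^T|\a_s|^2ds$ is convex on $\cA$.
\end{assum}

A {\it calendar} is a sequence $\Pi:0=t_0<t_1<\cdots$ with $t_n\uparrow T$. From now on $(t_n)$ is a general calendar, and
\[
I_n:=[t_n,t_{n+1}),\qquad h_n:=t_{n+1}-t_n,\qquad\tau_n:=T-t_n .
\]

\begin{defn}
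\label{defn-equilibrium}
(i) A control $\a$ is $n$-optimal if $J(t_n,\a)\le J(t_n,\b)$ for every $\b\in\cA$ which agrees with $\a$ on $[t_{n+1},T]$. It is a $\Pi$-equilibrium if it is $n$-optimal for all $n\ge0$.

(ii) The calendar $\Pi$ is sparse if no subsequence $r_0<r_1<\cdots$ of $(t_n)$ satisfies \eqref{Brjuno}.
\end{defn}

Any subsequence has $r_{k+1}-r_k\le\tau_k$. So $\Pi$ is sparse whenever
\begin{equation}
\label{diverge}
\sum_{n=0}^\infty2^{-n}\log\frac1{\tau_n}=\infty ,
\end{equation}
for example when $\tau_n=\exp(1-2^n)$. If
\begin{equation}
\label{halving}
\tau_{n+1}\le\tau_n/2\quad\mbox{for all } n,
\end{equation}
or merely for all large $n$, then $h_n\ge\tau_n/2$ for these $n$, and \eqref{diverge} is also necessary for sparseness.

\begin{thm}
\label{thm-main}
(i) Let $\Pi$ be sparse and let Assumption \ref{assum} hold. Then there is a unique $\Pi$-equilibrium $\a^*$. Moreover, for every $N\ge0$ and $\a\in\cA$,
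\begin{equation}
\label{rigid}
J(t_n,\a)\le J(t_n,\a^*)\ \mbox{ for all } n\ge N\quad\Longrightarrow\quad\a=\a^*\ \mbox{ a.e.\ on }[t_N,T].
\end{equation}
In particular, $\a^*$ is wise.

(ii) Suppose $\Pi$ is not sparse. Then there is $K\in C^\infty(\dbR^2;[0,1])$ such that the problem
\begin{equation}
\label{JK}
A=[-1,1],\qquad J(t,\a)=\int_t^T|\a_s-K(t,s)|^2ds,
\end{equation}
which satisfies Assumption \ref{assum}, has the unique $\Pi$-equilibrium $\a^*\equiv0$, and $\a^*$ is dominated on $[0,T)$.
\end{thm}

We postpone the proof and first draw a consequence. It applies to backward systems which need not be convex.

\begin{cor}
\label{cor-exist}
A wise control exists in each of the following cases.

(i) Assumption \ref{assum} holds for all $t$ in some interval $[\sigma,T)$.

(ii) $J(t,\a)$ is the first component of the solution of $Y_t=\xi+\int_t^Tb(s,Y_s,\a_s)ds$ in $\dbR^m$. Here $b$ is measurable and $C^2$ in $(y,a)$, it is bounded together with its $(y,a)$-derivatives up to order two, and its first component satisfies $\partial^2_{aa}b^1\ge4\lambda\,\mathrm{Id}$ for some $\lambda>0$.
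\end{cor}

\begin{proof}
(i) Whether a control is wise depends only on its restriction to $[\sigma,T]$. Rescale this interval to $[0,1]$ and apply Theorem \ref{thm-main} (i).

(ii) Fix $t$ and $\a,\b\in\cA$. Let $\d:=\b-\a$, and let $Y^\e$ correspond to the control $\a+\e\d$, $\e\in[0,1]$. Differentiating the equation in $\e$ and applying Gronwall's inequality, we get
\[
\sup_{[t,T]}|\partial_\e Y^\e|\le C\int_t^T|\d_s|ds,\qquad\sup_{[t,T]}|\partial^2_\e Y^\e|\le C\int_t^T|\d_s|^2ds .
\]
The first bound gives Assumption \ref{assum} (i). In the equation for the first component of $\partial_\e^2Y^\e_t$, these bounds show that all terms other than $\int_t^T\d_s^\top\partial^2_{aa}b^1\d_s\,ds$ are at most $C(T-t)\int_t^T|\d_s|^2ds$ in absolute value. Hence $\partial_\e^2J(t,\a+\e\d)\ge2\lambda\int_t^T|\d_s|^2ds$ for $t$ close to $T$, and we are in case (i).
\end{proof}

The proof of Theorem \ref{thm-main} (i) rests on the following lemma.

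\begin{lem}
\label{lem}
Let $\Pi$ be sparse, $C\ge1$, and let $(M_n)_{n\ge N}$ be a nonincreasing sequence with limit $0$ such that
\begin{equation}
\label{M}
M_n-M_{n+1}\le C\min\big(h_n,\sqrt{h_nM_{n+1}}\big)
\end{equation}
for all $n\ge N$. Then $M_N=0$.
\end{lem}

\begin{proof}
Assume $M_N>0$. By \eqref{M}, $M_{n+1}=0$ implies $M_n=0$, so all $M_n$ are positive. Let $n_0:=N$, and let $n_{k+1}$ be the first $n>n_k$ with $M_n\le M_{n_k}/2$. Denote
\[
r_k:=t_{n_k},\qquad g_k:=r_{k+1}-r_k,\qquad\mu_k:=M_{n_k}.
\]
We claim that
\begin{equation}
\label{square}
\mu_k^2\le16C^2g_k\mu_{k+1}.
\end{equation}
Summing the first bound in \eqref{M} gives $\mu_k/2\le\mu_k-\mu_{k+1}\le Cg_k$. This proves \eqref{square} when $\mu_k\le4\mu_{k+1}$. When $\mu_k>4\mu_{k+1}$, take $n=n_{k+1}-1$. Then $M_n>\mu_k/2$ and $h_n\le g_k$, so the second bound in \eqref{M} gives
\[
\mu_k/4\le M_n-M_{n+1}\le C\sqrt{g_k\mu_{k+1}},
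\]
which is again \eqref{square}.

Take logarithms in \eqref{square}, multiply by $2^{-k-1}$ and sum. The terms in $\mu$ telescope:
\[
\sum_{k=0}^{j-1}2^{-k-1}\log\frac1{g_k}\le\log(16C^2)+2^{-j}\log\mu_j-\log\mu_0 .
\]
Since $\mu_j\le1$ for large $j$, the subsequence $(r_k)$ satisfies \eqref{Brjuno}. This contradicts sparseness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
(i) For $\a,\b\in\cA$ put $M_n:=\int_{t_n}^T|\a_s-\b_s|ds\le\mathrm{diam}(A)\tau_n$. Suppose that $\a$ is $n$-optimal and $J(t_n,\b)\le J(t_n,\a)$. Let $\gamma$ equal $\b$ before $t_{n+1}$ and $\a$ afterwards. Then $\a$ minimizes $J(t_n,\cdot)$ on the segment from $\a$ to $\gamma$. By Assumption \ref{assum},
\[
\lambda\int_{I_n}|\a_s-\b_s|^2ds\le J(t_n,\gamma)-J(t_n,\a)\le J(t_n,\gamma)-J(t_n,\b)\le LM_{n+1}.
\]
By the Cauchy--Schwarz inequality, \eqref{M} holds at this $n$ with $C:=\max(1,\mathrm{diam}(A),\sqrt{L/\lambda})$. It also holds when both $\a$ and $\b$ are $n$-optimal, since we may then exchange their roles. Thus Lemma \ref{lem} yields both \eqref{rigid} and the uniqueness of the $\Pi$-equilibrium. If $\hat\a$ dominated $\a^*$ on $[\sigma,T)$, then \eqref{rigid} with $t_N\ge\sigma$ would give $J(t_N,\hat\a)=J(t_N,\a^*)$, a contradiction.

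It remains to prove existence. Given the control after $t_{n+1}$, the cost $J(t_n,\cdot)$ is convex and continuous on the weakly compact set $L^2(I_n;A)$, so it has a minimizer. Fixing the control arbitrarily after $t_j$ and proceeding backward, we obtain $\a^j\in\cA$ which is $n$-optimal for all $n<j$.

We claim that $(\a^j)$ is Cauchy in $L^1$. If not, there are $\e>0$ and $i_l,j_l\to\infty$ with $\|\a^{i_l}-\a^{j_l}\|_{L^1}\ge\e$. The corresponding sequences $(M^l_n)_n$ satisfy \eqref{M} for $n<\min(i_l,j_l)$. Along a diagonal subsequence they converge, for each $n$, to a nonincreasing sequence which satisfies \eqref{M} for all $n$, with $M_n\le\mathrm{diam}(A)\tau_n$ and $M_0\ge\e$. This contradicts Lemma \ref{lem}. By Assumption \ref{assum} (i), the limit of $(\a^j)$ is $n$-optimal for every $n$.

\smallskip
(ii) Let $(r_k)$ be a subsequence satisfying \eqref{Brjuno}. Adding one term if necessary, we assume $r_0=0$. Let $g_k:=r_{k+1}-r_k\in(0,1)$. Choose positive numbers $p_k\to\infty$ so slowly that
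\begin{equation}
\label{ak}
\sum_{k\ge1}2^{-k}\log\frac1{a_kg_k}<\infty,\qquad\mbox{where}\quad a_k:=(g_{k-1}g_k)^{p_k}.
\end{equation}
Fix $\chi\in C^\infty(\dbR;[0,1])$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[\frac14,\infty)$, and define
\[
K(t,s):=\sum_{k\ge1}a_k\,\chi\Big(\frac{r_k-t}{g_{k-1}}\Big)\chi\Big(\frac{s-r_k}{g_k}\Big)\chi\Big(\frac{r_{k+1}-s}{g_k}\Big).
\]
For each $q$, the $C^q$ norm of the $k$-th term is at most $C_q(g_{k-1}g_k)^{p_k-q}$, which is at most $C_qg_k$ for large $k$. Hence $K$ is $C^\infty$. The $k$-th term vanishes unless $t<r_k<s<r_{k+1}$. Thus $0\le K\le1$, and $K(t_n,s)=0$ for $s\in I_n$. It follows that $\a^*\equiv0$ is the unique $\Pi$-equilibrium of \eqref{JK}.

By \eqref{ak}, the numbers
\[
\d_k:=\prod_{i\ge1}(a_{k+i}g_{k+i})^{2^{-i}}\quad\mbox{satisfy}\quad0<\d_k\le1,\qquad\d_k^2=a_{k+1}g_{k+1}\d_{k+1}.
\]
Let $\hat\a:=\d_k$ on $B_k:=[r_k+\frac14g_k,\,r_k+\frac34g_k]$, $k\ge0$, and $\hat\a:=0$ elsewhere. Given $t<T$, let $k$ be the first index with $t<r_k+\frac34g_k$. For $j>k$ we have $r_j-t\ge g_{j-1}/4$, so $B_j\subset[t,T]$ and $K(t,\cdot)=a_j$ on $B_j$. Since $K\ge0$,
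\begin{align*}
J(t,\hat\a)-J(t,\a^*)&=\int_t^T\big[\hat\a_s^2-2\hat\a_sK(t,s)\big]ds\\
&\le\sum_{j\ge k}\frac{g_j}{2}\d_j^2-\sum_{j>k}a_jg_j\d_j=\sum_{j\ge k}\Big(\frac{g_j}2-1\Big)\d_j^2<0 .
\end{align*}
So $\hat\a$ dominates $\a^*$ on $[0,T)$.
\end{proof}

\begin{rem}
The problem \eqref{system} satisfies Assumption \ref{assum} except that $\lambda=0$. It has no wise control, but it acquires one when $\e\int_t^T\a_s^2ds$ is added to the cost, for any $\e>0$. Its state $Y^\a$ is of Volterra type. We do not know whether a finite dimensional system as in Corollary \ref{cor-exist} (ii), without the condition on $\partial^2_{aa}b^1$, can fail to have a wise control.
\end{rem}

\section{A quadratic problem}
\label{sect-quadratic}

The problem in Theorem \ref{thm-main} (ii) depends on the calendar. We now fix one problem, a quadratic version of the one in \cite[Section 4]{Zhang}:
\begin{equation}
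\label{quad}
A=[-1,1],\qquad J(t,\a):=\int_t^T|\a_s-(s-t)|^2ds .
\end{equation}
Its unique $\Pi$-equilibrium is $\a^*_s=s-t_n$, $s\in I_n$. A naive agent who revises at the same dates uses the same control. The threshold \eqref{diverge} turns out to be exact for the revising selves. If the selves between two revisions must gain as well, then the base $2$ becomes $3/2$.

\begin{prop}
\label{prop-quad}
Consider the problem \eqref{quad} with a calendar satisfying \eqref{halving}.

(i) There is $\a\in\cA$ with $J(t_n,\a)<J(t_n,\a^*)$ for all $n$ if and only if $\sum_n2^{-n}\log\frac1{\tau_n}<\infty$.

(ii) $\a^*$ is wise if and only if $\sum_n(\frac32)^{-n}\log\frac1{\tau_n}=\infty$. Otherwise it is dominated on $[0,T)$.
\end{prop}

\begin{proof}
By \eqref{halving}, $h_{n+1}\le h_n$ and $\tau_n/2\le h_n\le\tau_n$, so we may replace $\tau_n$ by $h_n$ in both series. Write $\a=\a^*+\b$, $m(t):=\int_t^T\b_s\,ds$ and $D(t):=J(t,\a)-J(t,\a^*)$. Then
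\begin{equation}
\label{D1}
D(t)=\sum_{j\ge0}\int_{I_j\cap[t,T]}\big[\b_s^2-2(t_j-t)\b_s\big]ds .
\end{equation}
For $t=t_n+x$ with $0\le x<h_n$, this reads
\begin{equation}
\label{D2}
D(t)=\int_t^T\b_s^2ds+2x\,m(t)-2\sum_{j\ge n}h_j\,m(t_{j+1}).
\end{equation}

(i) The ``only if'' part follows from Theorem \ref{thm-main} (i). If the series converges, let $\b:=b_n$ on $I_n$, where $b_n:=\prod_{i\ge1}h_{n+i}^{2^{-i}}$. Then $0<b_n\le h_{n+1}$, so $\a\in\cA$. Moreover $m(t_{j+1})\ge h_{j+1}b_{j+1}=b_j^2$, and \eqref{D2} gives $D(t_n)\le-\sum_{j\ge n}h_jb_j^2<0$.

(ii) Assume first that the series converges. The numbers
\[
\ell_n:=\prod_{i\ge0}(h_{n+i}/4)^{\frac13(\frac23)^i}\quad\mbox{satisfy}\quad0<\ell_n\le h_n/4,\qquad4\ell_n^3=h_n\ell_{n+1}^2 .
\]
Let $\b:=\ell_n$ on $[t_n,t_n+\ell_n)$, $n\ge0$, and $\b:=0$ elsewhere; then $\a\in\cA$. Given $t<T$, let $n$ be the first index with $t<t_n+\ell_n$. In \eqref{D1} the terms with $j<n$ vanish, and the term $j=n$ is at most $3\ell_n^3$. For $j>n$ we have $t_j-t\ge\frac34h_{j-1}$, so the $j$-th term is at most $\ell_j^3-6\ell_{j-1}^3$. Summing up, we obtain $D(t)<0$.

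Assume next that the series diverges and that $D\le0$ on $[t_N,T)$. For $n\ge N$ define the nonincreasing sequences
\[
\mu_n:=\sup_{j\ge n}m(t_j)^+,\qquad e_n:=\tau_n\mu_{n+1}.
\]
By \eqref{D2},
\begin{equation}
\label{en}
\int_{t_n}^T\b_s^2ds\le2e_n,\qquad x\,m(t_n+x)\le e_n\quad\mbox{for }0<x<h_n .
\end{equation}
The first bound gives $m(t_j)^2\le2\tau_j^2\mu_{j+1}$ for $j\ge N$. Hence $\mu_n\le2\tau_n^2$ and $e_n\le\tau_n^3/2\le4h_n^3$. If $e_n>0$, we may therefore take $x=e_n^{1/3}/2$ in \eqref{en}, and get
\[
m(t_n)=m(t_n+x)+\int_{t_n}^{t_n+x}\b_s\,ds\le\frac{e_n}x+\sqrt{2xe_n}=3e_n^{2/3}.
\]
If $e_n=0$, then $m(t_n)=0$ by \eqref{en}. Thus $\mu_n\le3(\tau_n\mu_{n+1})^{2/3}$ for all $n\ge N$. Iterating, and using $\mu_n\le2$,
\[
\mu_N\le54\prod_{i=0}^{k-1}\tau_{N+i}^{(2/3)^{i+1}}\longrightarrow0\qquad\mbox{as }k\to\infty .
\]
So $e_N=0$, and $\b=0$ a.e.\ on $[t_N,T]$ by \eqref{en}. Since $N$ is arbitrary, $\a^*$ is wise.
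\end{proof}

\section{The mean variance problem}
\label{sect-MV}

The same threshold appears in a stochastic problem with unbounded controls. Let $W$ be a Brownian motion, and let $\dbE_t$ and $\Var_t$ refer to its augmented filtration. Controls are now real valued progressively measurable processes with $\dbE\int_0^T\a_s^2ds<\infty$. For a constant market price of risk $\theta>0$, set
\begin{equation}
\label{MV}
G^\a_t:=\int_t^T\a_s(\theta\,ds+dW_s),\qquad J(t,\a):=\frac12\Var_t(G^\a_t)-\dbE_t[G^\a_t].
\end{equation}
This is the criterion of Basak-Chabakauri \cite{BC} in the Black--Scholes market, normalized to zero interest rate, unit volatility and unit risk aversion. Each self compares strategies from the same current wealth, which therefore drops out. Denote $\rho_{t,s}:=\exp\big(-\theta(W_s-W_t)-\frac12\theta^2(s-t)\big)$ and
\begin{equation}
\label{MVa}
\a^*_s:=\theta e^{\theta^2(t_{n+1}-s)}\rho_{t_n,s},\qquad s\in I_n .
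\end{equation}
On $I_n$ this is the classical precommitted strategy for the horizon $t_{n+1}$, cf.\ Zhou-Li \cite{ZL}. Inequalities between costs are understood almost surely.

\begin{prop}
\label{prop-MV}
For any calendar $\Pi$, the control \eqref{MVa} is a $\Pi$-equilibrium of \eqref{MV}.

(i) If \eqref{diverge} holds, then $\a^*$ satisfies \eqref{rigid}, and so it is wise.

(ii) If \eqref{halving} holds and \eqref{diverge} fails, then there is $\a$ with $J(t_n,\a)<J(t_n,\a^*)$ for all $n$.
\end{prop}

\begin{proof}
Let $\rho_j:=\rho_{t_j,t_{j+1}}$. By It\^o's formula, the gain of $\a^*$ over $I_j$ is $e^{\theta^2h_j}-\rho_j$. Therefore
\[
G^{\a^*}_{t_n}-\dbE_{t_n}[G^{\a^*}_{t_n}]=-S_n,\qquad\mbox{where}\quad S_n:=\sum_{j\ge n}(\rho_j-1).
\]
The terms of $S_n$ are independent and centered. With $\|\cdot\|$ the $L^2(\mathbb{P})$ norm, it follows that
\begin{equation}
\label{Sn}
\|S_n\|^2\le e^{\theta^2\tau_n}-1=\|\rho_{t_n,T}-1\|^2 .
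\end{equation}
Write $\a=\a^*+\b$, $\Delta_n:=G^\b_{t_n}$ and $H_n:=\Delta_n-\Delta_{n+1}$. Under the measure $\rho_{0,T}\,d\mathbb{P}$, the gain process of $\b$ is a martingale, by Girsanov's theorem and the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities. Hence
\begin{equation}
\label{budget}
\dbE_{t_n}[\rho_nH_n]=\dbE_{t_n}[\rho_{t_n,T}\Delta_n]=\dbE_{t_n}[\rho_{t_n,T}\Delta_{n+1}]=0 .
\end{equation}
In particular $\dbE_{t_n}[(1+S_n)H_n]=\dbE_{t_n}[\rho_nH_n]=0$. Expanding the variance, we obtain
\begin{equation}
\label{MVD}
J(t_n,\a)-J(t_n,\a^*)=\frac12\Var_{t_n}(\Delta_n)-\dbE_{t_n}[(1+S_n)\Delta_{n+1}].
\end{equation}
This is nonnegative when $\Delta_{n+1}=0$, so $\a^*$ is a $\Pi$-equilibrium.

(i) By \eqref{budget}, $\dbE_{t_n}[\Delta_n]=-\mathrm{Cov}_{t_n}(\rho_{t_n,T},\Delta_n)$, and thus $\dbE_{t_n}[\Delta_n^2]\le e^{\theta^2}\Var_{t_n}(\Delta_n)$. Again by \eqref{budget}, we may replace $1+S_n$ with $1+S_n-\rho_{t_n,T}$ in \eqref{MVD}. Suppose \eqref{MVD} is nonpositive for all $n\ge N$. Taking expectations and using \eqref{Sn}, we get, for some $C=C(\theta)\ge1$,
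\[
\|\Delta_n\|^2\le C\sqrt{\tau_n}\,\|\Delta_{n+1}\|,\qquad\mbox{and so}\qquad\|\Delta_N\|\le C\,\|\Delta_{N+k}\|^{2^{-k}}\prod_{i=0}^{k-1}\tau_{N+i}^{2^{-i-2}} .
\]
The norms $\|\Delta_n\|$ are bounded, so \eqref{diverge} implies $\Delta_N=0$. The martingale property then gives $\b=0$ on $[t_N,T]$, $dt\times d\mathbb{P}$-a.e.

(ii) Let $\eta_{-1}:=1$ and $\eta_j:=-\mathrm{sign}(W_{t_{j+1}}-W_{t_j})$ for $j\ge0$. For some constant $c_\theta>0$,
\[
p_j:=\dbE[\eta_j(\rho_j-1)]=\mathbb{P}\big(|W_1|<\theta\sqrt{h_j}\big)\ge c_\theta\sqrt{h_j}.
\]
Put $q_j:=\theta p_jh_{j+1}/(1+\theta^2)\in(0,1)$ and $b_j:=\prod_{i\ge0}q_{j+i}^{2^{-i-1}}$. By our hypotheses $b_j>0$, and clearly $b_j^2=q_jb_{j+1}$. Take $\b:=b_j\eta_{j-1}$ on $I_j$. For $j>n$, write $1+S_n=\rho_j+\sum_{i\ge n,\,i\ne j}(\rho_i-1)$. By \eqref{budget} and independence, only the term $i=j-1$ contributes to $\dbE_{t_n}[(1+S_n)H_j]$, and
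\[
\dbE_{t_n}[(1+S_n)H_j]=\theta p_{j-1}h_jb_j=(1+\theta^2)b_{j-1}^2 .
\]
Moreover $\Var_{t_n}(\Delta_n)\le\dbE_{t_n}[\Delta_n^2]\le2(1+\theta^2)\sum_{j\ge n}h_jb_j^2$. Thus, by \eqref{MVD},
\[
J(t_n,\a)-J(t_n,\a^*)\le(1+\theta^2)\sum_{j\ge n}(h_j-1)b_j^2<0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Asheim} G. B. Asheim, {\it Individual and collective time-consistency}, Rev. Econom. Stud. 64 (1997), 427--443.

\bibitem{BC} S. Basak and G. Chabakauri, {\it Dynamic mean-variance asset allocation}, Rev. Financ. Stud. 23 (2010), 2970--3016.

\bibitem{BE} C. Brendon and M. Ellison, {\it Time-consistent institutional design}, working paper, 2015.

\bibitem{Brjuno} A. D. Brjuno, {\it Analytic form of differential equations}, Trans. Moscow Math. Soc. 25 (1971), 131--288.

\bibitem{Cass} D. Cass, {\it On capital overaccumulation in the aggregative, neoclassical model of economic growth: a complete characterization}, J. Econom. Theory 4 (1972), 200--223.

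\bibitem{FG} A. Frug and M. J. Gavan, {\it On the impossibility of stability-based equilibria in infinite horizon: an example}, BSE Working Paper 1536, 2025.

\bibitem{JY} M. O. Jackson and L. Yariv, {\it Collective dynamic choice: the necessity of time inconsistency}, Amer. Econ. J. Microeconomics 7 (2015), 150--178.

\bibitem{KMZ} C. Karnam, J. Ma and J. Zhang, {\it Dynamic approaches for some time-inconsistent optimization problems}, Ann. Appl. Probab. 27 (2017), 3435--3477.

\bibitem{PP} E. S. Phelps and R. A. Pollak, {\it On second-best national saving and game-equilibrium growth}, Rev. Econom. Stud. 35 (1968), 185--199.

\bibitem{Pollak} R. A. Pollak, {\it Consistent planning}, Rev. Econom. Stud. 35 (1968), 201--208.

\bibitem{Samuelson} P. A. Samuelson, {\it An exact consumption-loan model of interest with or without the social contrivance of money}, J. Polit. Econ. 66 (1958), 467--482.

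\bibitem{Strotz} R. H. Strotz, {\it Myopia and inconsistency in dynamic utility maximization}, Rev. Econom. Stud. 23 (1955), 165--180.

\bibitem{Yablo} S. Yablo, {\it Paradox without self-reference}, Analysis 53 (1993), 251--252.

\bibitem{Yong} J. Yong, {\it Time-inconsistent optimal control problems and the equilibrium HJB equation}, Math. Control Relat. Fields 2 (2012), 271--329.

\bibitem{Zhang} J. Zhang, {\it Is a sophisticated agent always a wise one?}, arXiv:2304.12273, 2023.

\bibitem{ZL} X. Y. Zhou and D. Li, {\it Continuous-time mean-variance portfolio selection: a stochastic LQ framework}, Appl. Math. Optim. 42 (2000), 19--33.

\end{thebibliography}

\end{document}
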